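# Greedy Block Gauss-Seidel Can Be Exponentially Slower than Greedy Randomized Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy block Gauss-Seidel (GBGS) method of Li and Zhang minimizes a least squares objective over a whole greedy index set. The greedy randomized coordinate descent (GRCD) method updates one random member of the same set. We show that, for a prescribed accuracy in the energy norm, the block update can be far slower on ill-conditioned matrices. The ratio of the iteration numbers is already unbounded for $3\times3$ matrices. For every threshold parameter $\theta\in[1/2,1)$, we construct problems with $n$ columns, all but one of unit length, on which GRCD reaches a fixed relative accuracy in two iterations and GBGS needs $2^{\Omega(\sqrt n)}$. In those iterations its blocks have at most two columns and condition number $O(\sqrt n)$. We also determine how large the loss can be in arbitrary dimension. Let $\theta\in(0,1)$, and let the blocks have at most two columns and condition number at most $\chi$ after normalization. For large $\chi$, the worst-case number of GBGS iterations needed to bring the error below $\epsilon$ times the weighted $\ell_1$ norm of the initial error is $\epsilon^{-2\chi+O_\theta(1)}$ as $\epsilon\to0$.

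**Key words.** greedy block Gauss-Seidel method, greedy randomized coordinate descent method, lower bound, linear least squares problem

**AMS subject classifications.** 65F10, 65F20, 41A25

## 1. Introduction

Gauss-Seidel type methods solve a large linear least squares problem by repeatedly minimizing over a few coordinates. Leventhal and Lewis [7] proved linear convergence when one coordinate is drawn at random. Bai and Wu [1] restricted the draw to the coordinates whose gradient entries pass a threshold, and obtained the greedy randomized coordinate descent (GRCD) method.

In 2020, Li and Zhang [8] proposed to minimize over all these coordinates at once. They called the result the greedy block Gauss-Seidel (GBGS) method, and they also gave a pseudoinverse-free variant (PGBGS). Their bound on the convergence factor of GBGS is at least as good as the one known for GRCD, and GBGS was much faster in their experiments. Related threshold rules appear in [2, 11, 13].

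From a common iterate, one GBGS step gains at least as much as one GRCD step. It is natural to ask whether GBGS also needs fewer iterations, at least up to a moderate factor. We show that it does not, and we identify a quantity that controls the loss. It is the condition number $\chi$ of the selected blocks, which does not occur in the estimates of [8]. Errors are measured in the energy norm, as in the theorems of [8], and $\theta$ denotes the threshold parameter, whose standard value is $1/2$.

- For $\theta<1$, the ratio of the two iteration numbers is unbounded on $3\times3$ matrices. This happens with probability close to one for a Gaussian solution (Theorem 3.1 and Remark 3.2).
- For $1/2\le\theta<1$ and large $\chi$, GBGS with blocks of at most two columns can need $2^{\Omega(\chi)}$ iterations to reach a fixed accuracy. The matrix has only $O(\chi^2)$ columns, all but one of unit length, and GRCD needs two iterations (Theorem 5.2).
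- For $0<\theta<1$, large $\chi$ and blocks of at most two columns, the worst-case iteration number over all dimensions is $\epsilon^{-2\chi+O_\theta(1)}$. Here $\epsilon\to0$ is the accuracy relative to the weighted $\ell_1$ norm of the initial error (Corollary 6.2).

The closest earlier results come from greedy approximation. The GRCD method is a weak greedy algorithm, and our upper bounds adapt the argument of DeVore and Temlyakov [3, 14]. Livshitz and Temlyakov [10] showed that the convergence exponent of the weak greedy algorithm can be as small as a constant times its weakness parameter. Klusowski and Siegel [5] found the exact exponent of the pure greedy algorithm. These lower bounds concern one element per step and use a new element in every step. In our examples every selected column is nearly the best one, the slowdown comes from the block solve, and Theorem 5.2 reuses a few columns exponentially often.

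Projections onto several greedily chosen elements were studied by Liu and Temlyakov [9], who proved upper bounds for incoherent dictionaries. Goldshlager, Hu and Lin [4] showed that nearly singular blocks can give the randomized block Kaczmarz method unbounded bias and variance on inconsistent systems. All of our examples are consistent.

Section 2 fixes the notation and recalls the methods. The three-column example is given in Section 3 and the upper bounds in Section 4. Sections 5 and 6 contain the two main constructions.

## 2. Notation and preliminaries

Let $A\in\mathbb R^{m\times n}$ have full column rank and columns $A_{(j)}$. Put $x_\star=A^\dagger b$ and $r_k=b-Ax_k$. We write $\|\cdot\|$ for the Euclidean norm, $z^{(j)}$ for the $j$th entry of $z$, and
$$\|x\|_{A^TA}=\|Ax\|,\qquad |x|_1=\sum_j\|A_{(j)}\|\,|x^{(j)}|.$$
Thus $\|x\|_{A^TA}\le|x|_1$. Further, let
$$a_j=\frac{A_{(j)}}{\|A_{(j)}\|},\qquad g_k^{(j)}=a_j^Tr_k,\qquad M_k=\max_j|g_k^{(j)}|,$$
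$$E_k=\|x_k-x_\star\|_{A^TA}^2,\qquad D_k=E_k-E_{k+1}.$$
For an index set $\mathcal J$, the matrix $\widetilde A_{\mathcal J}$ has the columns $a_j$, $j\in\mathcal J$. The *condition number of the block* $\mathcal J$ is $\sigma_{\max}(\widetilde A_{\mathcal J})/\sigma_{\min}(\widetilde A_{\mathcal J})$.

Throughout, $t=\sqrt\theta$. The index set of [8] can be written as
$$\mathcal J_k=\Big\{j:\ |g_k^{(j)}|^2\ge\theta M_k^2+(1-\theta)\sum_i\frac{\|A_{(i)}\|^2}{\|A\|_F^2}|g_k^{(i)}|^2\Big\}.\tag{2.1}$$
It contains every index at which $M_k$ is attained, and its members satisfy $|g_k^{(j)}|\ge tM_k$. The three methods differ in how they use this set.

- **GRCD** draws $j\in\mathcal J_k$ with probability proportional to $|A_{(j)}^Tr_k|^2$ and sets $r_{k+1}=r_k-g_k^{(j)}a_j$.
- **GBGS** sets $r_{k+1}=r_k-\widetilde A_{\mathcal J_k}\widetilde A_{\mathcal J_k}^\dagger r_k$.
- **PGBGS** sets $r_{k+1}=r_k-\omega\widetilde A_{\mathcal J_k}\widetilde A_{\mathcal J_k}^Tr_k$.

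In each case $r_{k+1}$ determines $x_{k+1}$. The method of [1] is GRCD with $\theta=1/2$. We always compare the methods at the same $\theta$ and in exact arithmetic.

For orthonormal $u,w$ and $\chi\ge1$, the *pair built on* $(u,w)$ consists of the unit vectors
$$a^\pm=\zeta\,(u\pm w/\chi),\qquad \zeta=\chi/\sqrt{1+\chi^2}.\tag{2.2}$$
It has condition number $\chi$ and the same span as $u,w$. The selection rule sees the direction $w$ reduced by the factor $\chi$, but the block update projects along $w$ in full. All our examples exploit this mismatch.

The following lemma is an abstract form of the argument in [3, 14].

**Lemma 2.1.** *Let $c,C>0$. If $D_k\ge cM_k^2$ and $M_k|x_{k+1}-x_k|_1\le CD_k$ for all $k<N$, then*
$$\|x_N-x_\star\|_{A^TA}\le(1+cN)^{-1/(2+4C)}\,|x_0-x_\star|_1.$$

*Proof.* We may assume $E_N>0$ and $|x_0-x_\star|_1=1$, so that $E_0\le1$. Put $B_k=1+\sum_{i<k}|x_{i+1}-x_i|_1$. The normal equation gives $E_k=(x_\star-x_k)^TA^Tr_k\le M_kB_k$. Since $1+qy\le(1-y)^{-q}$ for $q>0$ and $0\le y<1$,
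$$B_{k+1}\le B_k(1+CD_k/E_k)\le B_k(E_k/E_{k+1})^C.$$
Hence $B_k\le E_k^{-C}$ and $D_k\ge cE_k^2/B_k^2\ge cE_k^{1+q}$, where $q=1+2C$. The same elementary inequality gives
$$E_{k+1}^{-q}\ge E_k^{-q}(1+qD_k/E_k)\ge E_k^{-q}+c.$$
Therefore $E_N^{-q}\ge1+cN$. ∎

## 3. A three-column example

One block step can move a fixed part of the residual into a direction that the columns hardly see. For $0<\eta\le1$ and small $\delta>0$, consider
$$A=\begin{pmatrix}1&c&0\\0&\delta&\eta\\0&\delta&0\end{pmatrix},\qquad c=\sqrt{1-2\delta^2}.$$

**Theorem 3.1.** *Let $0\le\theta<1$, $x_0=0$ and $b=Ax_\star$, where $|x_\star^{(1)}+x_\star^{(2)}|>\eta|x_\star^{(3)}|>0$. For all sufficiently small $\delta$, every realization of GRCD satisfies*
$$\|x_2-x_\star\|_{A^TA}\le2\delta\|x_\star\|,$$
*whereas GBGS satisfies*
$$\|x_k-x_\star\|^2_{A^TA}\ge\tfrac14\,\eta^2|x_\star^{(3)}|^2\,(1-3\delta^2)^k,\qquad k=0,1,2,\ldots.$$

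*Proof.* Let $e_1,e_2,e_3$ be the coordinate vectors, and put $X=x_\star^{(1)}+x_\star^{(2)}$ and $Y=\eta x_\star^{(3)}$. As $\delta\to0$, we have $g_0\to(X,X,Y)$, and the right side of the inequality in (2.1) tends to a number strictly between $Y^2$ and $X^2$. So $\mathcal J_0=\{1,2\}$ for small $\delta$.

For GRCD, the vector $r_1-Ye_2$ equals either $x_\star^{(2)}(a_2-ca_1)$ or $x_\star^{(1)}(a_1-ca_2)-\delta Ya_2$. Its norm is at most $2\delta\|x_\star\|$. Thus $g_1\to(0,0,Y)$, the next index set is $\{3\}$ for small $\delta$, and $\|r_2\|\le\|r_1-Ye_2\|$.

For GBGS, the first block spans $e_1$ and $e_2+e_3$. Hence
$$r_1=\tfrac Y2(e_2-e_3),\qquad \mathcal J_1=\{3\},\qquad r_2=-\tfrac Y2e_3.$$
Assume $\delta\le(1-\theta)/12$. We claim that, for every $k\ge2$, one of $g_k^{(1)},g_k^{(2)}$ vanishes and the other has modulus $M_k$. This is true for $k=2$.

Suppose it is true for $k$, and let $i\in\{1,2\}$ be the index of the nonzero entry. Then $\mathcal J_k$ is $\{i,3\}$ or $\{i\}$. In the first case, entries $i$ and $3$ vanish after the step and the claim persists. In the second case, (2.1) gives
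$$|g_k^{(3)}|<\sqrt{\theta+\tfrac23(1-\theta)}\;M_k\le(1-2\delta)M_k.$$
After the step, entry $i$ vanishes, entry $3-i$ has modulus $cM_k$, and $|g_{k+1}^{(3)}|\le(1-\delta)M_k\le cM_k$. This proves the claim.

The identity $\delta r_k^{(3)}=g_k^{(2)}-cg_k^{(1)}-\delta g_k^{(3)}$ now gives $(c-\delta)M_k\le\delta\|r_k\|$ for $k\ge2$. The Gram matrix of $\widetilde A_{\mathcal J_k}$ has smallest eigenvalue at least $1-\delta$, so
$$D_k\le\frac{2M_k^2}{1-\delta}\le\frac{2\delta^2}{(1-\delta)(c-\delta)^2}E_k\le3\delta^2E_k.$$
Since $E_0\ge E_1\ge E_2=Y^2/4$, the estimate follows. ∎

**Remark 3.2.** For a standard Gaussian $x_\star$, as in the experiments of [8], the hypothesis holds with probability $\frac2\pi\arctan(\sqrt2/\eta)$. This exceeds $0.6$ for unit columns and $0.99$ for $\eta=0.02$.

Also, $|\det A|=\eta\delta$ and the two largest singular values tend to $\sqrt2$ and $\eta$, so $\sigma_{\min}^2(A)\sim\delta^2/2$. For a small fixed accuracy, GBGS therefore needs on the order of $\|A\|_F^2/\sigma^2_{\min}(A)$ iterations. This is the largest order allowed by the convergence theorem of [8], and it occurs where GRCD needs two.

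## 4. Upper bounds independent of the matrix

In Section 3 the first block becomes singular as $\delta\to0$. The next theorem shows that indefinite stagnation requires such blocks when $\theta>0$. It also gives the benchmark for our lower bounds.

**Theorem 4.1.** *Let $0<\theta\le1$. The estimate*
$$\|x_N-x_\star\|_{A^TA}\le(1+cN)^{-1/\nu}\,|x_0-x_\star|_1$$
*holds in each of the following cases, where the assumptions concern the iterations $k<N$.*

1. *GRCD, in every realization, with $c=\theta$ and $\nu=2+4/t$.*
2. *PGBGS with $0<\omega\le\sigma_{\max}^{-2}(\widetilde A_{\mathcal J_k})$, with $c=\omega$ and $\nu=2+4/t$.*
3. *GBGS with blocks of condition number at most $\chi$, with $c=1$ and $\nu=2+2(\chi+\chi^{-1})/t$.*
4. *GBGS with blocks of at most two columns and condition number at most $\chi$, with $c=1$ and $\nu=2\chi+6$.*

*Proof.* We verify the hypotheses of Lemma 2.1. Let $g$ be the restriction of $g_k$ to the updated indices. Its entries have modulus at least $tM_k$, so $M_k\|g\|_1\le\|g\|^2/t$.

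For GRCD, $D_k=\|g\|^2\ge\theta M_k^2$ and $|x_{k+1}-x_k|_1=\|g\|_1$. For PGBGS,
$$D_k=2\omega\|g\|^2-\omega^2\|\widetilde A_{\mathcal J_k}g\|^2\ge\omega\|g\|^2\ge\omega M_k^2,$$
and $|x_{k+1}-x_k|_1=\omega\|g\|_1$. In both cases we may take $C=1/t$.

For GBGS, $D_k\ge M_k^2$ because the block contains a maximizing index. Let $G=\widetilde A_{\mathcal J_k}^T\widetilde A_{\mathcal J_k}$ have extreme eigenvalues $\lambda\le\Lambda$, and put $z=G^{-1}g$. Then $D_k=z^TGz$ and $|x_{k+1}-x_k|_1=\|z\|_1$. Since $(G-\lambda I)(\Lambda I-G)$ is positive semidefinite, we have the Kantorovich-type inequality
$$(\lambda+\Lambda)D_k\ge\|g\|^2+\lambda\Lambda\|z\|^2\ge2\sqrt{\lambda\Lambda}\,\|g\|\|z\|.$$
Consequently,
$$M_k\|z\|_1\le M_k\sqrt{|\mathcal J_k|}\,\|z\|\le\frac{\|g\|\|z\|}t\le\frac{\chi+\chi^{-1}}{2t}D_k,$$
which proves case 3.

In case 4, a one-column block allows $C=1$. Up to signs, a two-column block is a pair (2.2) with a parameter $\chi'\in[1,\chi]$. With $p=|u^Tr_k|$ and $s=|w^Tr_k|$,
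$$D_k=p^2+s^2,\qquad M_k=\frac{\chi'p+s}{\sqrt{1+\chi'^2}},\qquad \|z\|_1=\sqrt{1+\chi'^2}\,\max\{p/\chi',s\}.$$
Hence $M_k\|z\|_1=\max\{p^2+ps/\chi',\ s^2+\chi'ps\}\le(1+\chi/2)D_k$. ∎

**Remark 4.2.** Case 1 is Temlyakov's bound for the weak greedy algorithm [14] and is included for comparison. For $\theta=1/2$, the exponents in cases 1 and 2 are less than $8$, however the blocks are conditioned. Together with the lower bounds below, this gives a reason other than cost to prefer PGBGS with a step size as in case 2.

## 5. Exponential lower bound with few columns

We first reduce the construction of least squares problems to a geometric task. Fix $\theta\in(0,1)$ and $\chi\ge20/(\theta(1-\theta))$, so that $\zeta>0.99$ in (2.2).

Let $\mathcal C$ be a finite family of unit vectors, possibly dependent, with a distinguished member $f$. We call $|a^Tr|$ the *score* of $a$ at $r$, and put
$$M(r)=\max_{a\in\mathcal C}|a^Tr|,\qquad \tau(r)=\big(\theta M(r)^2+(1-\theta)|f^Tr|^2\big)^{1/2}.$$
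Nonzero vectors $\rho_0,\ldots,\rho_N$ form a *run* if the following conditions hold for each $k<N$.

- No score at $\rho_k$ equals $\tau(\rho_k)$.
- One or two members of $\mathcal C$ have a larger score, and they form a block of condition number at most $\chi$.
- Subtracting from $\rho_k$ its orthogonal projection onto their span gives $\rho_{k+1}$.

Since $\tau(r)\ge|f^Tr|$, the vector $f$ is never selected. The next lemma places the example of Section 3 in front of a run.

**Lemma 5.1.** *Suppose that a run and an angle $\beta\in(0,\pi/2)$ satisfy*
$$M(\rho_0)<t\tan\beta\,\|\rho_0\|,\qquad \frac{2\sin\beta}{\chi}\,\frac{|\rho_0^T\rho_k|}{\|\rho_0\|}<\tau(\rho_k)\quad(k<N).\tag{5.1}$$
*Then there is a full column rank matrix $A$ with $|\mathcal C|+3$ columns, all but one of unit length, and there is an $x_\star$ with two nonzero entries, such that the following hold for $b=Ax_\star$ and $x_0=0$.*

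*(i) GRCD gives $x_2=x_\star$ with probability greater than $1/2$, and $\|x_2-x_\star\|_{A^TA}\le2\|b\|/\chi$ in every realization.*

*(ii) The first $N+2$ blocks of GBGS have at most two columns and condition number at most $\chi$, and*
$$\|x_{k+2}-x_\star\|_{A^TA}\ge\frac{t\sin2\beta}{6}\,\frac{\|\rho_k\|}{\|\rho_0\|}\,|x_\star|_1,\qquad 0\le k\le N.$$

*If the number of columns is not restricted, all columns can have unit length.*

*Proof.* Let $\hat\rho=\rho_0/\|\rho_0\|$. Take orthonormal $e,e'$ orthogonal to $\mathcal C$ and to the run. Define $\phi$ by $\cot(\phi/2)=\chi$, so that $\sin\phi<2/\chi$. Add to $\mathcal C$ the vectors
$$a_1=e,\qquad a_2=\cos\phi\,e-\sin\phi\,(\cos\beta\,e'-\sin\beta\,\hat\rho),\qquad a_3=e',$$
and put $b=a_1+\frac t2a_3$. We first follow both methods with the threshold $\tau$ of the enlarged family.

At $b$, the threshold is $t$. The score of $a_1$ is $1$, that of $a_2$ lies in $(1-3/\chi,1)\subset(t,1)$, and that of $a_3$ is $t/2$. All other scores vanish. So GBGS selects $\{a_1,a_2\}$, whose condition number is $\chi$, and
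$$r_1=\tfrac t2\sin\beta\,(\sin\beta\,e'+\cos\beta\,\hat\rho).$$
By the first condition in (5.1), only $a_3$ is selected next, and $r_2=\frac t4\sin2\beta\,\hat\rho$. From then on $a_1$ and $a_3$ have score zero, and $a_2$ stays below the threshold by the second condition. Hence
$$r_{k+2}=\tfrac t4\sin2\beta\;\rho_k/\|\rho_0\|.$$
Since $1+t/2<3/2$, the estimate in (ii) holds strictly.

GRCD first chooses $a_1$ with probability greater than $1/2$, and then $r_1=\frac t2e'$. Otherwise it chooses $a_2$, and
$$\|r_1-\tfrac t2e'\|=\|(a_1a_1^T-a_2a_2^T)b\|\le\sin\phi\,\|b\|<3/\chi.$$
In both cases the score of $a_3$ exceeds $t/2-3/\chi$, while all other scores are below $3/\chi<t(t/2-3/\chi)$. So $a_3$ is chosen next. This gives $r_2=0$ in the first case and $\|r_2\|<2\|b\|/\chi$ in the second.

It remains to obtain full rank and the rule (2.1). Replace every vector $a$ by $\sqrt{1-\delta^2}\,a+\delta e_a$, with new orthonormal vectors $e_a$, and keep the coefficients of $b$. The Gram matrix $G$ becomes $(1-\delta^2)G+\delta^2I$. Thus the columns are independent, no block condition number increases, and $a_1,a_3$ remain orthogonal.

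Now multiply the column coming from $f$ by $1/\delta$. Alternatively, use $\lceil1/\delta\rceil$ copies of $f$, each with its own new vector $e_a$. In either case the weighted mean in (2.1) tends to $|f^Tr_k|^2$ as $\delta\to0$.

We have used finitely many steps, all threshold comparisons are strict, and the selected blocks have full rank at $\delta=0$. By induction on the step, the index sets are unchanged for small $\delta$ and the residuals converge to those above. The strict estimates persist. So does the exact termination, because $b$ is still a combination of the orthogonal columns $a_1,a_3$. ∎

We can now state the main lower bound.

**Theorem 5.2.** *Let $1/2\le\theta<1$, let $L\ge8$ and $s\ge1$ be integers, and let $\chi\ge320L/(1-t)$. There is a consistent full column rank problem with $4sL+4$ columns, all but one of unit length, that has the following properties for $x_0=0$. GRCD satisfies Lemma 5.1(i). The first $2^s$ blocks of GBGS have at most two columns and condition number at most $\chi$, and its iterates satisfy*
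$$\|x_k-x_\star\|_{A^TA}\ge\tfrac19\,e^{-4s/L}\,|x_\star|_1,\qquad 0\le k\le2^s.$$

The residual will be turned through successive orthogonal directions in many small steps, so that little of its norm is lost. This device is familiar from the work of Paszkiewicz [12] and of Kopecká and Müller [6] on products of projections. Here the greedy rule itself must produce the order of the projections. Each small turn is a *stage* with four columns. A pair and a relay column alternate for a long time, and a stop column ends the stage at a prescribed iteration.

*Proof.* **Step 1: the path.** Let all the vectors $o_i,u_j,v_j,z_j$ and $f$ be orthonormal. The run will be orthogonal to $f$, so $\tau=tM$. Put $\vartheta=\pi/(2L)$ and $\gamma=\cos^3\vartheta$. For $j=iL+l\le sL$ with $i\ge0$ and $0\le l<L$, define
$$y_j=\gamma^j\big(\cos(l\vartheta)\,o_i+\sin(l\vartheta)\,o_{i+1}\big),\qquad K_j=16\cdot2^i.$$
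Consecutive vectors $y_j$ make the angle $\vartheta$, and $y_j\perp y_{j'}$ when $|j-j'|\ge2L$. Set
$$\Delta_j=\gamma^{2j}(1-\cos^4\vartheta),\qquad \ell_j=\sqrt{\Delta_j/K_j},\qquad p_j=\frac{\ell_j}{20},\qquad \mu_j=\frac{\ell_j}{400}.$$
The numbers $\ell_j$ decrease. Stage $j$ will lead from $R_j$ to $R_{j+1}$, where
$$R_j=y_j+4\mu_jz_j+p_j(u_j+v_j).$$
Since $1-\cos^4\vartheta\ge\sin^2\vartheta\ge L^{-2}$ and $\ell_j\le\gamma^j/4$,
$$\gamma^j\le\|R_j\|\le1.01\gamma^j\le1.01L\sqrt{K_j}\,\ell_j.\tag{5.2}$$

For $j<sL$, let
$$d_j=y_j-R_{j+1}+3\mu_jz_j,\qquad Y_j(\lambda)=y_j+4\mu_jz_j-\lambda d_j,$$
so that $Y_j(1)=R_{j+1}+\mu_jz_j$. A direct calculation gives
$$d_j^TY_j(0)=\Delta_j+12\mu_j^2,$$
$$d_j^TY_j(1)=\frac{\cos^4\vartheta}{1+\cos^2\vartheta}\,\Delta_j+3\mu_j^2-16\mu_{j+1}^2-2p_{j+1}^2.$$
For $L\ge8$ the fraction lies in $[0.47,0.5]$. Therefore
$$\varrho_j:=\frac{d_j^TY_j(1)}{d_j^TY_j(0)}\in[0.46,0.51],\qquad \frac{(d_j^TY_j(0))^2}{\|d_j\|^2}=\frac{d_j^TY_j(0)}{1-\varrho_j}\in[1.85\Delta_j,\,2.05\Delta_j].\tag{5.3}$$

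**Step 2: the pair and the relay.** In Steps 2 and 3 we fix $j$ and omit it from the notation. For a number $\xi\in[1/K,2/K]$ chosen below, put
$$w=\frac{\sqrt\xi\,d/\|d\|-v}{\sqrt{1+\xi}},\qquad c=\frac{v-u}{\sqrt2},\qquad \sigma(\lambda)=\sqrt\xi\,\frac{d^TY(\lambda)}{\|d\|}.$$
The stage contains the pair built on $(u,w)$ and the relay $c$. The function $\sigma$ is affine and decreasing, and (5.3) gives
$$0.6\,\ell\le\sigma(\lambda)\le2.1\,\ell\qquad(0\le\lambda\le1).\tag{5.4}$$

Consider residuals of the two forms
$$P(\lambda,\alpha)=Y(\lambda)+\alpha(u+v),\qquad Q(\lambda)=Y(\lambda)+\sigma(\lambda)v.$$
The stage begins at $P(0,p)$. Removing the projection onto $\operatorname{span}\{u,w\}$ sends $P(\lambda,\alpha)$ to $Q(\lambda')$, where
$$\sigma(\lambda')=\frac{\sigma(\lambda)+\xi\alpha}{1+\xi}.$$
Removing the projection onto $c$ sends $Q(\lambda)$ to $P(\lambda,\sigma(\lambda)/2)$. Alternating these two steps produces $Q(\lambda_1),\ldots,Q(\lambda_K)$, with $0<\lambda_1<\cdots<\lambda_K$ and
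$$\frac{\sigma(\lambda_K)}{\sigma(0)}=\frac{1+\xi p/\sigma(0)}{1+\xi}\Big(\frac{1+\xi/2}{1+\xi}\Big)^{K-1}.$$
Recall that $K\ge16$ and $p<\sigma(0)$. The right side is at least $\frac{16}{17}e^{-1/2}>0.51$ at $\xi=1/K$, and at most $e^{-15/18}<0.46$ at $\xi=2/K$. By continuity we can choose $\xi$ so that it equals $\varrho$. Then $\lambda_K=1$.

**Step 3: the stop column.** Let $T=\frac12\sigma(1)(u+v)+\mu z$, which is orthogonal to $c$. For $0\le\lambda\le1$, define
$$\Phi(\lambda)=\frac{T^TQ(\lambda)}{\|T\|\;c^TQ(\lambda)}=\frac1{\|T\|}\Big(\frac{\sigma(1)}{\sqrt2}+\sqrt2\,\mu^2\,\frac{4-3\lambda}{\sigma(\lambda)}\Big).$$
A quotient of positive affine functions is monotone, and $4/\sigma(0)>1/\sigma(1)$ by (5.3). So $\Phi$ is strictly decreasing. Moreover,
$$1\le\frac{\sqrt2\,\|T\|}{\sigma(1)}=\Phi(1)\le\Phi(\lambda)\le1+\frac{8\mu^2}{\sigma(1)^2}\le2.$$

Fix $\lambda^*\in(\lambda_{K-1},1)$, and choose $\psi\in(0,\pi/2)$ with $\cos\psi-\Phi(\lambda^*)\sin\psi=t$. Then
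$$(1-t)/3\le\sin\psi\le1-t<0.3.$$
The stop column is
$$q=\cos\psi\,c-\sin\psi\,T/\|T\|.$$
We have $q^TQ(\lambda)/c^TQ(\lambda)=\cos\psi-\Phi(\lambda)\sin\psi$, and hence
$$\frac{q^TQ(\lambda_i)}{c^TQ(\lambda_i)}\in(0,t)\quad(i<K),\qquad \frac{q^TQ(1)}{c^TQ(1)}\in(t,1).\tag{5.5}$$

The block $\{c,q\}$ has condition number $\cot(\psi/2)\le6/(1-t)\le\chi$ and spans $c$ and $T$. Since
$$Q(1)=R_{j+1}+T+\frac{\sigma(1)}{\sqrt2}\,c,\qquad R_{j+1}\perp c,\,T,$$
this block sends $Q(1)$ to $R_{j+1}$. The stage has $2K_j$ steps in all.

**Step 4: the rule selects these blocks.** Let $\mathcal C$ consist of $f$ and the four vectors of each stage $j<sL$. Let $r$ be a residual at which a step of stage $j$ is taken. It arises from $R_j$ by orthogonal projections, so $\|r\|\le\|R_j\|$.

If $i<j-2L$, then $w_i^Tr=0$. For all other $i$ we have $\xi_i\le2/K_i\le8/K_j$. By (5.2) and (5.4), for every $i$,
$$|w_i^Tr|\le\sqrt{8/K_j}\,\|R_j\|+2.1\ell_j\le4L\ell_j\le\frac{1-t}4\,\chi p_j.\tag{5.6}$$
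The component of $r$ in $\operatorname{span}\{u_i,v_i,z_i\}$ vanishes for $i\notin\{j,j+1\}$. For $i=j+1$ it is $\lambda(R_{j+1}-y_{j+1})$. Thus the vectors of the other stages have scores at most $0.08p_j$ when $\lambda=0$, and at most $0.1\ell_j$ in general.

Suppose $r=P(\lambda,\alpha)$. Either $\lambda=0$ and $\alpha=p_j$, or $\alpha=\sigma(\lambda)/2\ge0.3\ell_j$. By (5.6), the two scores of the pair have the form $\zeta\alpha(1\pm y)$ with $0\le y\le(1-t)/4$. The ratio of the smaller to the larger exceeds $t$. The relay has score zero, and the stop column has score at most
$$0.3\sqrt{2\alpha^2+16\mu_j^2}<\alpha/2.$$
The remaining scores are at most $\alpha/3$. Since $\tau(r)\ge t\zeta\alpha>0.7\alpha$, exactly the pair is selected.

Suppose $r=Q(\lambda)$. The relay has score $\sigma(\lambda)/\sqrt2\ge0.42\ell_j$, which is the maximum, so $\tau(r)>0.29\ell_j$. The pair has scores zero, and the vectors of the other stages are below the threshold. By (5.5), the block is $\{c_j\}$ for $\lambda<1$ and $\{c_j,q_j\}$ for $\lambda=1$.

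All comparisons are strict. We have therefore constructed a run, and $\tau(r)>0.7p_j$ throughout stage $j$.

**Step 5: conclusion.** We apply Lemma 5.1 with $\beta=\pi/4$. The first condition in (5.1) holds because $M(R_0)\le2p_0\le1/40$. The left side of the second condition vanishes in the stages $j\ge2L$. In the earlier stages $K_j\le32$, and by (5.2) it is at most
$$\sqrt2\,\|R_j\|/\chi\le9L\ell_j/\chi<0.7p_j.$$

The run has $32L(2^s-1)\ge2^s$ steps. Since $-\log\cos\vartheta\le0.51\vartheta^2$ for $\vartheta\le\pi/16$, its last vector has norm at least $\gamma^{sL}\ge e^{-4s/L}$. Finally, $\|R_0\|\le1.01$ and $t/6.06>1/9$. The errors of GBGS are nonincreasing, so the theorem follows. ∎

**Remark 5.3.** Take $s=L$ and $\chi=320L/(1-t)$. Then $n=4L^2+4$ and $\chi=O_\theta(\sqrt n)$. The relative error $\|r_k\|/\|b\|$ of GBGS exceeds $0.002$ for $2^{\sqrt{n-4}/2}$ iterations. That of GRCD is at most $2/\chi<0.00025$ after two. This is consistent with the convergence theorem of [8], because $\sigma_{\min}(A)/\|A\|_F$ is at least exponentially small.

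The one long column only suppresses the mean in (2.1). Deleting it gives the same result, with unit columns, for the rule $|g_k^{(j)}|\ge tM_k$. This is the column version of the rule of Niu and Zheng [11].

## 6. The exponent for two-column blocks

Theorems 4.1 and 5.2 show that the worst-case exponent has order $\chi$. If the number of columns is unrestricted, we can also find its leading constant, for every $\theta\in(0,1)$. As in [5, 10], we spread the residual over more and more coordinates. We let each new coordinate enter gradually, which makes the movement cheap enough to match Theorem 4.1.

**Theorem 6.1.** *Let $0<\theta<1$, $0<\eta\le1/5$ and $\chi\ge20/(\eta\theta(1-\theta))$. For every $N\ge1$ there is a consistent full column rank problem with unit columns that has the following properties for $x_0=0$. GRCD satisfies Lemma 5.1(i). The first $N$ blocks of GBGS have at most two columns and condition number at most $\chi$, and*
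$$\|x_N-x_\star\|_{A^TA}\ge\frac{\eta t}{100}\,N^{-(1+5\eta)/(2\chi)}\,|x_\star|_1.$$

*Proof.* Put
$$L=\lceil\chi/\eta\rceil,\qquad n_0=\lceil2L/\eta\rceil,\qquad \kappa=\frac{1+4\eta}{2\chi},\qquad h=\frac12+\frac1{2L}+\kappa.$$
These numbers satisfy
$$\frac1L\le\kappa\le\frac1\chi,\qquad 1\le2h\le1+\eta,\qquad \frac{2\chi}{\eta^2}\le n_0\le\frac{3\chi}{\eta^2}.$$
For $0\le k\le N$, define vectors in $\mathbb R^{n_0+N+L}$ by
$$z_k=\Big(\underbrace{1,\ldots,1}_{n_0+k},\tfrac{L-1}L,\tfrac{L-2}L,\ldots,\tfrac1L,0,\ldots,0\Big)^T.$$
The difference $d_k=z_{k+1}-z_k$ has entries $1/L$ in the positions $n_0+k+1,\ldots,n_0+k+L$ and zeros elsewhere. With $\mu_k=z_k^Tz_{k+1}$, we have
$$d_k^Tz_k=\frac{L-1}{2L},\qquad d_k^Tz_{k+1}=\frac{L+1}{2L},$$
$$n_0+k\le\|z_k\|^2\le\mu_k\le\|z_k\|_1\le n_0+k+L.\tag{6.1}$$

Let $c_0=1$ and $c_{k+1}=c_k/(1+h/\mu_k)$. Take new orthonormal vectors $u_k$ and set
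$$y_k=c_kz_k,\qquad p_k=\sqrt\kappa\,c_k,\qquad \rho_k=y_k+p_ku_k.$$
Since $y_j-y_{j+1}=c_{j+1}(hz_j/\mu_j-d_j)$,
$$(y_j-y_{j+1})^Ty_k=c_{j+1}c_kT_{jk},\qquad T_{jk}=h\,\frac{z_j^Tz_k}{\mu_j}-d_j^Tz_k.$$
In particular, $T_{j,j+1}=\kappa$ and $T_{jj}\le\kappa+1/L\le2\kappa$. It follows that $y_j-\rho_{j+1}$ is orthogonal to $\rho_{j+1}$. Its norm $s_j$ satisfies
$$p_{j+1}^2\le s_j^2=(y_j-y_{j+1})^Ty_j\le2p_j^2.$$
Let $w_j=(y_j-\rho_{j+1})/s_j$. Then $\rho_j=\rho_{j+1}+p_ju_j+s_jw_j$ is an orthogonal decomposition. So the pair built on $(u_j,w_j)$ sends $\rho_j$ to $\rho_{j+1}$.

We next show that
$$|T_{jk}|\le h(1+\eta)\qquad\text{for all } j,k.\tag{6.2}$$
The upper bound follows from $z_j^Tz_k\le\|z_j\|_1$ and (6.1). If $d_j^Tz_k=0$, then $T_{jk}\ge0$. Otherwise $k>j-L$, and
$$\frac{z_j^Tz_k}{\mu_j}\ge\frac{n_0+j-L}{n_0+j+L}\ge1-\eta.$$
Hence $T_{jk}\ge h(1-\eta)-1\ge-h(1+\eta)$, which proves (6.2).

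We have $w_j^T\rho_{j+1}=0$. For $k\ne j+1$, (6.2) and $s_j\ge p_{j+1}$ give
$$|w_j^T\rho_k|\le\frac{|T_{jk}|}{\kappa}\,p_k\le\frac{(1+\eta)^2}{1+4\eta}\,\chi p_k\le(1-\eta)\chi p_k,\tag{6.3}$$
where the last step uses $\eta\le1/5$.

Let $\bar f$ have its first $n_0$ entries equal to $(1-\eta)\zeta\sqrt\kappa/n_0$ and all others zero. Complete it to a unit vector $f$ by adding a component in a new direction. Let $\mathcal C$ consist of $f$ and the pairs with $j<N$.

At $\rho_k$, divide all scores and the threshold by $\zeta p_k$. The $k$th pair then has the scores $1\pm s_k/(\chi p_k)$, which lie in $[1-2/\chi,1+2/\chi]$. The score of $f$ is exactly $1-\eta$, and by (6.3) all other scores are at most $1-\eta$. The scaled threshold is therefore strictly greater than $1-\eta$. Its square is at most
$$\theta(1+2/\chi)^2+(1-\theta)(1-\eta)\le1+5/\chi-(1-\theta)\eta<(1-2/\chi)^2.$$
Exactly the $k$th pair is selected, so $\rho_0,\ldots,\rho_N$ is a run.

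To check (5.1), take $\sin\beta=\eta/20$. We have $n_0\le\|\rho_0\|^2\le2n_0$ and $0\le\rho_0^T\rho_k\le2n_0c_k$. Thus
$$\frac{M(\rho_0)}{\|\rho_0\|}\le2\sqrt{\frac\kappa{n_0}}\le\frac{\sqrt2\,\eta}\chi<t\tan\beta$$
and
$$\frac{2\sin\beta}\chi\,\frac{\rho_0^T\rho_k}{\|\rho_0\|}\le\frac{\eta}{5\chi}\sqrt{\frac{n_0}\kappa}\;p_k\le\frac{\sqrt6}5\,p_k<\tau(\rho_k).$$

Finally, $\mu_i\ge n_0+i$ gives $c_k\ge e^{-1/n_0}(1+k/n_0)^{-h}$. Since $h-\frac12\le(1+5\eta)/(2\chi)$,
$$\frac{\|\rho_{N-1}\|}{\|\rho_0\|}\ge c_{N-1}\sqrt{\frac{n_0+N-1}{2n_0}}\ge0.7\,N^{-(1+5\eta)/(2\chi)}.$$
Apply Lemma 5.1 with unit columns. We have $\sin2\beta\ge0.099\eta$, and the error of $x_N$ is at least that of $x_{N+1}$. This gives the stated bound. ∎

Let $N_\theta(\epsilon,\chi)$ be the largest $N$ for which some full column rank problem and some $x_0$ have both of the following properties:

- the first $N$ blocks of GBGS have at most two columns and condition number at most $\chi$;
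- $\|x_N-x_\star\|_{A^TA}>\epsilon|x_0-x_\star|_1$.

**Corollary 6.2.** *For $0<\theta<1$ and $\chi\ge100/(\theta(1-\theta))$,*
$$2\chi-\frac{200}{\theta(1-\theta)}\le\liminf_{\epsilon\to0}\frac{\log N_\theta(\epsilon,\chi)}{\log(1/\epsilon)}\le\limsup_{\epsilon\to0}\frac{\log N_\theta(\epsilon,\chi)}{\log(1/\epsilon)}\le2\chi+6.$$

*Proof.* The upper bound is case 4 of Theorem 4.1. For the lower bound, apply Theorem 6.1 with $\eta=20/(\chi\theta(1-\theta))$ and use $2\chi/(1+5\eta)\ge2\chi-10\eta\chi$. ∎

**Remark 6.3.** For blocks of arbitrary size, Theorem 6.1 and case 3 of Theorem 4.1 place the exponent between $2\chi-O_\theta(1)$ and $2\chi/\sqrt\theta+O_\theta(1)$. For $\theta=1/2$ the leading constants differ by a factor $\sqrt2$, and we have not closed this gap.

Taking $\eta=1/5$ and $\chi\ge\log N$ in Theorem 6.1 keeps the error above a fixed multiple of $|x_\star|_1$ for $N$ iterations. Conversely, Theorem 4.1 forces it to tend to zero when $\chi=o(\log N)$. Thus, for fixed $\theta\in(0,1)$, block condition numbers of order $\log N$ are necessary and sufficient for GBGS to be able to stagnate for $N$ iterations.

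## References

[1] Z. Z. Bai and W. T. Wu, *On greedy randomized coordinate descent methods for solving large linear least-squares problems*, Numer. Linear Algebra Appl., 26 (2019), e2237.

[2] J. Q. Chen and Z. D. Huang, *A fast block coordinate descent method for solving linear least-squares problems*, East Asian J. Appl. Math., 12 (2022), pp. 406–420.

[3] R. A. DeVore and V. N. Temlyakov, *Some remarks on greedy algorithms*, Adv. Comput. Math., 5 (1996), pp. 173–187.

[4] G. Goldshlager, J. Hu, and L. Lin, *Worth their weight: Randomized and regularized block Kaczmarz algorithms without preprocessing*, arXiv:2502.00882 (2025).

[5] J. M. Klusowski and J. W. Siegel, *Sharp convergence rates for matching pursuit*, arXiv:2307.07679 (2023).

[6] E. Kopecká and V. Müller, *A product of three projections*, Studia Math., 223 (2014), pp. 175–186.

[7] D. Leventhal and A. S. Lewis, *Randomized methods for linear constraints: Convergence rates and conditioning*, Math. Oper. Res., 35 (2010), pp. 641–654.

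[8] H. Li and Y. Zhang, *Greedy block Gauss-Seidel methods for solving large linear least squares problem*, arXiv:2004.02476 (2020).

[9] E. Liu and V. N. Temlyakov, *Super greedy type algorithms*, arXiv:1010.5423 (2010).

[10] E. D. Livshitz and V. N. Temlyakov, *Two lower estimates in greedy approximation*, Constr. Approx., 19 (2003), pp. 509–523.

[11] Y. Q. Niu and B. Zheng, *A greedy block Kaczmarz algorithm for solving large-scale linear systems*, Appl. Math. Lett., 104 (2020), 106294.

[12] A. Paszkiewicz, *The Amemiya–Ando conjecture falls*, arXiv:1203.3354 (2012).

[13] L. Z. Tan, M. Y. Deng, J. L. Qiu, and X. P. Guo, *On the adaptive deterministic block coordinate descent methods with momentum for solving large linear least-squares problems*, arXiv:2410.20108 (2024).

[14] V. N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math., 12 (2000), pp. 213–227.
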